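\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}

\title{\bf An elementary proof of the sharp bounds\\ for separable and natural mediation effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomizing a treatment identifies its total effect, but not its direct and indirect effects if the intermediate variables share unmeasured causes with the outcome. Breum, Didelez, Gabriel and Sachs showed that the sharp bounds on separable (in)direct effects then coincide with those on natural (in)direct effects, for one intermediate variable and for two. Their proof is a symbolic computation with linear programs, and the two-mediator problem has 16,384 response types. In this work, we give a proof of about a page that needs neither a computer nor linear programming duality. It uses the Fr\'echet inequality, one exchange of mass in a two-way table, and one rule for filling in unobserved responses. The same argument covers both settings, both kinds of effect and both endpoints. It gives a single formula for the bounds and allows the intermediate variables any finite number of levels. We also determine which contrasts of the three-component model the result covers.
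\end{abstract}

\section{Introduction}\label{sec:introduction}

Natural direct and indirect effects (NDE and NIE) split a total effect by means of a counterfactual outcome in which the treatment takes one value while the mediator behaves as it would under the other \citep{RG92,Pearl01}. \citet{Daniel15} extended them to two sequential mediators. Separable direct and indirect effects (SDE and SIE) instead treat the exposure as a bundle of components that a future trial could assign separately \citep{RR11,Stensrud22}. Under unmeasured mediator--outcome confounding neither kind of effect is point identified, and one looks for bounds. We call bounds `valid' if they contain every value of the effect that is compatible with the observed distribution, and `sharp' if every value between them is compatible with it.

Assuming only randomization, \citet{Sjolander09} obtained sharp bounds on the NDE for one binary mediator, and \citet{Gabriel23} did so for two. Both used the linear programming method of \citet{BP94}, with 64 and 16,384 response types respectively. The recent tutorial of \citet[Section 8.3]{Honavar26} also treats one mediator through its 64 response types. \citet{Breum25} applied the vertex enumeration algorithm of \citet{Sachs23} to separable effects. Their main result is that the sharp bounds are the same as for natural effects. With two intermediate variables this holds whichever treatment component acts on the first of them, although that choice changes the estimand. We know of no earlier proof of the full result that avoids the computation.

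In this work, we prove it directly, and we rederive the bounds on the natural effects along the way. The ingredients are familiar. That a trial is informative about the nested counterfactual only for units whose mediator is unaffected by treatment was pointed out by \citet{Flores08}; see also \citet{Rubin04}. \citet{KwonRoth24} use the smallest possible share of such units to bound effects within principal strata. Bounds based on implications between counterfactual events are developed by \citet{FS20}, filling in missing outcomes with extreme values goes back to \citet{Manski90}, and moving mass around four cells of a table is a standard step in transportation problems \citep{Hitchcock41}. Our contribution is to reduce all the separable effect bounds to one two-way table, whose optimum that step determines.

Sections \ref{sec:preliminaries} and \ref{sec:estimands} set out the models and the estimands. Section \ref{sec:bounds} states the theorem, Section \ref{sec:relation} relates it to the published bounds, and Section \ref{sec:discussion} concludes. The complete proof is Section \ref{app:proof} of the Supplementary Materials, which follow the references.

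\section{Preliminaries}\label{sec:preliminaries}

\subsection{Setting I: one intermediate variable}

The treatment $A$ and the outcome $Y$ are binary, and $0<\Pr(A=1)<1$. The mediator $M$ takes values in a finite set with at least two elements. The treatment has binary components $A^M$ and $A^Y$, both equal to $A$ in the trial, and
\[
M=F_M(A^M,\boldsymbol U),\qquad Y=F_Y(A^Y,M,\boldsymbol U).
\]
Here $\boldsymbol U$ collects the unmeasured confounders and the error terms. Randomization means that $A$ is independent of $\boldsymbol U$. Nothing else is assumed about $\boldsymbol U$ or the functions.

\subsection{Setting II: two intermediate variables}

Now a variable $L$ with finitely many values precedes $M$, and
\begin{equation}\label{eq:model}
L=F_L(A^L,\boldsymbol U),\qquad M=F_M(A^M,L,\boldsymbol U),\qquad Y=F_Y(A^Y,L,M,\boldsymbol U).
\end{equation}
Again every component equals $A$ in the trial. \citet{Breum25}, who take $L$ and $M$ binary, consider three expanded models: (a) $A^L$ is the component $A^M$; (b) $A^L$ is the component $A^Y$; (c) $A^L$ is a third component. Setting I is the case in which $L$ has only one value, so we work with \eqref{eq:model} throughout.

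\subsection{Compatible models}

The \emph{responses} of a unit are
\[
L(t)=F_L(t,\boldsymbol U),\qquad M(t,\ell)=F_M(t,\ell,\boldsymbol U),\qquad Y(t,\ell,m)=F_Y(t,\ell,m,\boldsymbol U).
\]
Every joint distribution of the responses arises from a model \eqref{eq:model}, since we may take $\boldsymbol U$ to be the list of responses, drawn independently of $A$. Write $Z=(L,M)$. A unit assigned to arm $t\in\{0,1\}$ shows
\[
L_t=L(t),\qquad M_t=M(t,L_t),\qquad Z_t=(L_t,M_t),\qquad Y_t=Y(t,Z_t).
\]
The observed probabilities are
\[
p_{yz\cdot t}=\Pr(Y=y,Z=z\mid A=t),\quad q_{z\cdot t}=\Pr(Z=z\mid A=t),\quad \mu_t=\Pr(Y=1\mid A=t).
\]
By randomization, a model reproduces them if and only if
\begin{equation}\label{eq:compatible}
\Pr(Y_t=y,\,Z_t=z)=p_{yz\cdot t}\qquad\text{for all }y,z,t.
\end{equation}
We call such a model \emph{compatible}.

\section{Estimands}\label{sec:estimands}

By \eqref{eq:model}, the risk under the intervention $A^Y=i$, $A^M=j$, $A^L=k$ is
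\begin{equation}\label{eq:psi}
\psi(i,j,k)=\Pr\{Y(i,L(k),M(j,L(k)))=1\}.
\end{equation}

\subsection{Setting I}

The third argument of $\psi$ plays no role here, and we omit it. For $a\in\{0,1\}$ the separable effects are
\begin{equation}\label{eq:effects}
\mathrm{SDE}(a)=\psi(1,a)-\psi(0,a),\qquad \mathrm{SIE}(a)=\psi(a,1)-\psi(a,0).
\end{equation}
The natural effects $\mathrm{NDE}(a)$ and $\mathrm{NIE}(a)$ are the same contrasts of $\Pr\{Y(i,M(j))=1\}$. By \eqref{eq:psi} they equal the separable effects, as \citet{RR11} observed.

\subsection{Setting II}

In model (a) the separable effects are given by \eqref{eq:effects} with $\psi(i,j)=\psi(i,j,j)=\Pr\{Y(i,Z_j)=1\}$. They equal the natural effects for the joint mediator $Z$, namely the direct effect $\mathrm{NDE}(a,a,a)$ and the joint indirect effect $\mathrm{JNIE}_a$ studied by \citet{Gabriel23}. In model (b) they are given by \eqref{eq:effects} with $\psi(i,j)=\psi(i,j,i)$, and in general they differ from the effects in (a).

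Model (c) admits sixteen contrasts,
\begin{equation}\label{eq:c}
\psi(1,a,k)-\psi(0,a,k')\quad\text{and}\quad\psi(a,1,k)-\psi(a,0,k'),\qquad a,k,k'\in\{0,1\}.
\end{equation}
Eight of them have the risk $\psi(a,a,a)$ of a trial arm as one term. These are exactly the contrasts of (a) and (b), and they are what we mean by $\mathrm{SDE}(a)$ and $\mathrm{SIE}(a)$ in model (c). We return to the other eight in Section \ref{sec:relationII}.

Since $\psi(t,t,t)=\mu_t$, in all of these cases
\begin{equation}\label{eq:shift}
\begin{aligned}
\mathrm{SDE}(0)&=\psi(1,0,k)-\mu_0, &\qquad \mathrm{SIE}(0)&=\psi(0,1,k)-\mu_0,\\
\mathrm{SDE}(1)&=\mu_1-\psi(0,1,k), & \mathrm{SIE}(1)&=\mu_1-\psi(1,0,k).
\end{aligned}
\end{equation}
The expanded model determines only the value of $k$ in each formula.

\section{Bounds results for separable and natural effects}\label{sec:bounds}

For $y,a\in\{0,1\}$ define
\begin{equation}\label{eq:cdef}
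c_{ya}=\max\Big\{0,\ \max_z\big(p_{yz\cdot a}+q_{z\cdot(1-a)}-1\big)\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
For every observed distribution and all $a,k\in\{0,1\}$, the set of values taken by $\psi(a,1-a,k)$ in compatible models is the interval $[\,c_{1a},\,1-c_{0a}\,]$. Hence, in Setting I and in Setting II under each of (a), (b) and (c), the following bounds are valid and sharp:
\begin{equation}\label{eq:bounds}
\begin{aligned}
c_{11}-\mu_0&\le \mathrm{SDE}(0)\le 1-c_{01}-\mu_0,\\
\mu_1-1+c_{00}&\le \mathrm{SDE}(1)\le \mu_1-c_{10},\\
c_{10}-\mu_0&\le \mathrm{SIE}(0)\le 1-c_{00}-\mu_0,\\
\mu_1-1+c_{01}&\le \mathrm{SIE}(1)\le \mu_1-c_{11}.
\end{aligned}
\end{equation}
They coincide with the sharp bounds on $\mathrm{NDE}(a)$ and $\mathrm{NIE}(a)$ in Setting I, and with those on $\mathrm{NDE}(a,a,a)$ and $\mathrm{JNIE}_a$ in Setting II.
\end{theorem}

The proof is in Section \ref{app:proof}. A unit with $Z_0=Z_1$ has the same outcome under the intervention as in arm $a$. For every other unit the outcome under the intervention can be chosen freely, whatever $k$ is. So we only need to know how few units can have both $Z_0=Z_1$ and $Y_a=y$, and that smallest share is $c_{ya}$.

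\section{Relation to previous bounds}\label{sec:relation}

\subsection{Setting I}

For binary $M$ the maximum \eqref{eq:cdef} has three entries, and \eqref{eq:bounds} gives the three-entry bounds of \citet{Sjolander09} and \citet{Breum25}; see Section \ref{app:expand}.

\citet{Breum25} also prove, by cases, that the bounds of \citet{RR11} on $\mathrm{NDE}(0)$, which additionally assume single-world independence of mediator and outcome, lie within those of Sj\"olander. With \eqref{eq:cdef} this becomes one inequality (Section \ref{app:compare}).

\subsection{Setting II}\label{sec:relationII}

For binary $L$ and $M$ the maximum has five entries, and \eqref{eq:bounds} gives the five-entry bounds of \citet{Breum25} and of \citet[Results 2 and 3 in the arXiv version]{Gabriel23}.

\citet[Section 3.2.3]{Breum25} state that for binary $L$ every contrast in \eqref{eq:c} reduces to one from (a) or (b). This is true only of the eight contrasts covered by Theorem \ref{thm:main}. Section \ref{app:c} gives a binary distribution for which each of the other eight ranges over all of $[-1,1]$, whereas the intervals \eqref{eq:bounds} have length at most one. The theorem therefore covers every contrast in \eqref{eq:c} for which the claimed bounds hold.

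\section{Discussion}\label{sec:discussion}

We have derived the sharp bounds on separable and natural effects from the structural equations, without using any previously computed bound. The proof explains why models (a) and (b) have the same bounds despite having different estimands: in both, the trial constrains the outcome under the intervention for the same units, those in which treatment changes neither $L$ nor $M$. Indeed, the extremal model in the proof does not depend on $k$, so one population attains a given endpoint under (a), (b) and (c) at once.

The argument uses two features of the problem. One term of each contrast is identified, and the joint distribution of the responses is unrestricted. It does not give sharp bounds for a difference of two unidentified risks, or under further assumptions such as monotonicity.

\newpage
\begin{center}{\bf\LARGE Supplementary Materials}\end{center}
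\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Fix $a,k,y\in\{0,1\}$ and put
\[
b=1-a,\qquad Z^*=(L_k,M(b,L_k)),\qquad Y^*=Y(a,Z^*),
\]
so that $\psi(a,b,k)=\Pr(Y^*=1)$. We show that the minimum of $\Pr(Y^*=y)$ over compatible models is $c_{ya}$.

\subsection{Validity}

If $Z_a=Z_b$, then $L_k=L_b$, so $Z^*=Z_b=Z_a$ and $Y^*=Y_a$. By \eqref{eq:compatible} and the inequality $\Pr(E\cap F)\ge\Pr(E)+\Pr(F)-1$ \citep{Frechet35}, every compatible model therefore satisfies, for every $z$,
\[
\Pr(Y^*=y)\ \ge\ \Pr\{(Y_a,Z_a)=(y,z),\ Z_b=z\}\ \ge\ p_{yz\cdot a}+q_{z\cdot b}-1.
\]
Thus $\Pr(Y^*=y)\ge c_{ya}$.

\subsection{Sharpness}

\paragraph{Pairing the arms.}
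We first find a joint distribution of $(Y_a,Z_a,Y_b,Z_b)$ that satisfies \eqref{eq:compatible} and
\begin{equation}\label{eq:pair}
\Pr(Y_a=y,\ Z_a=Z_b)\le c_{ya}.
\end{equation}
Consider the probability tables with rows indexed by the values of $(Y_a,Z_a)$, columns indexed by the values of $Z_b$, and the observed margins. For each $z$, mark the cell in row $(y,z)$ and column $z$. The left side of \eqref{eq:pair} is the total marked mass, and no two marked cells share a row or a column. The tables form a nonempty compact set, so we may choose one with the least marked mass.

If this mass is zero, \eqref{eq:pair} holds. Otherwise some marked cell $(r,z)$, with $r=(y,z)$, has positive mass. Suppose that a cell $(r',z')$ with $r'\ne r$ and $z'\ne z$ also had positive mass. For small $\varepsilon>0$ we could then make the change
\[
\begin{array}{c|cc}
 & z & z'\\ \hline
r & -\varepsilon & +\varepsilon\\
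r' & +\varepsilon & -\varepsilon
\end{array}
\]
without altering the margins. The two cells that gain mass are unmarked, because each shares a row or a column with $(r,z)$. The marked mass would fall, a contradiction. Hence row $r$ and column $z$ together carry all the mass. So $(r,z)$ is the only marked cell with positive mass, and by inclusion--exclusion its mass is $p_{yz\cdot a}+q_{z\cdot b}-1\le c_{ya}$. This proves \eqref{eq:pair}. Finally, draw $Y_b$ given $Z_b$ from the conditional distribution observed in arm $b$.

\paragraph{Filling in the responses.}
Given these variables, with $Z_t=(L_t,M_t)$, let $\overline M$ be a mediator value different from $M_a$; for binary $M$ it is $1-M_a$. For $t\in\{0,1\}$ define
\[
L(t)=L_t,\qquad
M(t,\ell)=\begin{cases}M_t&\text{if }\ell=L_t,\\ \overline M&\text{otherwise,}\end{cases}\qquad
Y(t,z)=\begin{cases}Y_t&\text{if }z=Z_t,\\ 1-y&\text{otherwise.}\end{cases}
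\]
A unit in arm $t$ shows $(Y_t,Z_t)$, so this model is compatible.

Suppose that $Y^*=y$. The rule for $Y$ forces $Z^*=Z_a$ and $Y_a=y$. In particular $M(b,L_k)=M_a\neq\overline M$, so the rule for $M$ forces $L_k=L_b$, which gives $Z^*=Z_b$. Thus $Y^*=y$ implies $Y_a=y$ and $Z_a=Z_b$. By \eqref{eq:pair}, $\Pr(Y^*=y)\le c_{ya}$, and by validity equality holds.

\paragraph{Conclusion.}
Taking $y=1$ and $y=0$ shows that $\psi(a,b,k)$ has minimum $c_{1a}$ and maximum $1-c_{0a}$. Mixtures of the two extremal response distributions satisfy \eqref{eq:compatible} and attain every value in between. Substitution in \eqref{eq:shift} gives \eqref{eq:bounds}. The natural effects are the instances of \eqref{eq:shift} in which the third argument of $\psi$ equals the second, so they have the same sharp bounds. \qed

\section{Expanded form of the bounds}\label{app:expand}

The published lists of linear expressions are obtained from \eqref{eq:bounds} by substituting $q_{z\cdot t}=p_{0z\cdot t}+p_{1z\cdot t}$ and $\mu_t=1-\sum_z p_{0z\cdot t}$, and using $\sum_{y,z}p_{yz\cdot t}=1$. Each list has one entry for the zero in \eqref{eq:cdef} and one for each value of $z$. For example, the bounds on $\mathrm{SDE}(0)$ become
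\begin{align*}
\mathrm{SDE}(0)&\ge\max\Big\{-1+\sum_{w}p_{0w\cdot0},\ \ \max_z\Big(-2+\sum_{w}p_{0w\cdot0}+p_{0z\cdot0}+p_{1z\cdot0}+p_{1z\cdot1}\Big)\Big\},\\
\mathrm{SDE}(0)&\le\min\Big\{\sum_{w}p_{0w\cdot0},\ \ \min_z\Big(1+\sum_{w\ne z}p_{0w\cdot0}-p_{1z\cdot0}-p_{0z\cdot1}\Big)\Big\},
\end{align*}
where $w$ runs over the values of $Z$. For $Z\in\{0,1\}^2$ this is Result 2 of \citet{Gabriel23}, entry for entry.

A reader comparing with Section S3 of \citet{Breum25} should allow for the following misprints there, given in their notation.
\begin{itemize}
\item For $\mathrm{SDE}(0)$ in Setting I, $-p_{01\cdot0}$ should be $+p_{01\cdot0}$ in the third lower and the second upper entry, in agreement with their Section S4.
\item For $\mathrm{SIE}(0)$ in Setting I, $2p_{00\cdot0}$ should be $p_{00\cdot0}$. This also follows from their bounds on $\mathrm{SDE}(1)$, since $\mathrm{SIE}(0)=\mu_1-\mu_0-\mathrm{SDE}(1)$.
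\item For $\mathrm{SDE}(0)$ in Setting II, $2_{010\cdot0}$ should be $p_{010\cdot0}$, and the terms $p_{001\cdot0}$ in the first upper entry and $p_{011\cdot0}$ in the second should have plus signs, as in \citet{Gabriel23}.
\end{itemize}

\section{Comparison with the Robins--Richardson bounds}\label{app:compare}

Suppose that $q_{z\cdot1}>0$ for all $z$, and put
\[
r_{yz}=\Pr(Y=y\mid Z=z,A=1),\qquad d_y=\sum_z\max\{0,\ r_{yz}+q_{z\cdot0}-1\}.
\]
The bounds of \citet{RR11} on $\mathrm{NDE}(0)$, in the form given by \citet{Miles15} for a mediator with any number of levels, are
\[
d_1-\mu_0\qquad\text{and}\qquad\sum_z\min\{r_{1z},q_{z\cdot0}\}-\mu_0=1-d_0-\mu_0 .
\]
The equality holds because $\min\{r_{1z},q_{z\cdot0}\}=q_{z\cdot0}-\max\{0,r_{0z}+q_{z\cdot0}-1\}$. Now $r_{yz}\ge p_{yz\cdot1}$, and a sum of nonnegative terms is at least its largest term, so $d_y\ge c_{y1}$ for $y=0,1$. Hence this interval lies within the first interval of \eqref{eq:bounds}.

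\section{The remaining contrasts in model (c)}\label{app:c}

Let all variables be binary, and suppose that the trial always shows $L=A$ and $M=Y=0$. Take the deterministic responses
\[
L(t)=t,\qquad M(t,\ell)=|t-\ell|,\qquad Y(0,0,0)=Y(1,1,0)=0,
\]
and choose the other six values of $Y(t,\ell,m)$ freely in $\{0,1\}$. Every such model is compatible, and $\psi(i,j,k)=Y(i,k,|j-k|)$. The six triples $(i,j,k)$ other than $(0,0,0)$ and $(1,1,1)$ correspond one to one to the six free values. A contrast in \eqref{eq:c} that involves neither $\psi(0,0,0)$ nor $\psi(1,1,1)$ is thus a difference of two distinct free values. It attains both $-1$ and $1$, and by mixing it attains every value in between. None of the intervals \eqref{eq:bounds} is valid for it.

\end{document}
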